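# The Size and Shape of the Inactive Set in Bilaterally Constrained Total Variation Segmentation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Active-set methods for the relaxed two-phase segmentation model solve linear systems only on the inactive set, where the solution lies strictly between the bounds 0 and 1. The continuous model has a binary solution, so one expects this set to occupy a vanishing fraction of a fine grid. We show that this expectation fails. For the smoothed total variation, with any bounded data term and with the regularization parameters tending to zero suitably, the integral of the absolute data term over the inactive set tends to twice the optimal segmentation energy. For the unregularized isotropic model, we consider monotone images crossed by one rising edge that stays far enough from the top and bottom. We solve the discrete problem exactly by two sweeps of the grid. Under a uniqueness condition, we find the limit of the inactive set and prove that it has positive area unless the edge is horizontal. For two-valued images with a gently curved edge that is horizontal at its ends, the limit is explicit, and the solutions converge exponentially fast to a binary image at every interior point off the edge.

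## 1 Introduction

Two-phase image segmentation can be posed as total variation (TV) minimization over functions with values in $[0,1]$ [8]. Krishnan, Pham and Yip [11] solve the discrete problem by a primal-dual active-set method. At each step, they fix the pixels predicted to be at a bound and solve a linear system for the others. The saving depends on how many pixels are left. In this paper, we ask how large this set of pixels is at the solution, and where it lies.

### 1.1 The Segmentation Model

On an $N$-by-$N$ grid, the model of [11] minimizes

$$F(u)=\langle s,u\rangle+\beta\sum_{i,j=1}^{N-1}|(\nabla u)_{ij}|_\epsilon+\frac{\alpha}{2}\Big\|u-\frac12\Big\|^2,\qquad 0\le u\le 1. \tag{1}$$

Here $(\nabla u)_{ij}=(u_{i+1,j}-u_{ij},\,u_{i,j+1}-u_{ij})$ and $|\xi|_\epsilon=\sqrt{|\xi|^2+\epsilon}$. The data term is $s=(f-c_1)^2-(f-c_2)^2$, for an image $f$ and fixed intensities $c_1,c_2$. We draw $i$ to the right and $j$ upwards. A dual field $p=(p^x,p^y)$ vanishes when $i$ or $j$ is $0$ or $N$, and

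$$(\operatorname{div}p)_{ij}=p^x_{ij}-p^x_{i-1,j}+p^y_{ij}-p^y_{i,j-1}.$$

Thus $\langle p,\nabla u\rangle=-\langle\operatorname{div}p,u\rangle$. We write $x^\pm=\max\{\pm x,0\}$.

To refine the grid, fix a bounded measurable function $\sigma$ on the unit square, let $h=1/N$, and set

$$\beta=N,\qquad s_{ij}=\text{the mean of }\sigma\text{ on }((i-1)h,ih)\times((j-1)h,jh). \tag{2}$$

We identify pixels with these squares. Up to an additive constant, $h^2F$ with $\alpha=\epsilon=0$ approximates the continuous energy, whose minimum is

$$\mathcal E_\sigma=\min_{0\le w\le1}\ \int|Dw|+\int\big[\sigma^+w+\sigma^-(1-w)\big]. \tag{3}$$

This minimum is attained by a binary function [8].

### 1.2 The Inactive Set

The inactive set of a minimizer is $\mathcal I=\{(i,j):0<u_{ij}<1\}$. If the iterates of [11] converge, their reduced systems eventually contain an unknown for every pixel of $\mathcal I$.

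The closest work we know is by Caillaud and Chambolle [5]. For TV denoising of a straight diagonal edge, they showed that this discretization blurs the edge and has an energy error of order $h^{2/3}$. General error bounds are given in [18]. Berkels, Effland and Rumpf [2] bound segmentation errors using the area on which a relaxed solution is near $1/2$. Such estimates cannot distinguish a very small value from zero, so they do not determine $\mathcal I$. Stability of supports in continuous TV denoising is studied in [7], and Spencer [16] tests restricted computational domains experimentally. For the classical obstacle problem, discrete free boundaries converge to the continuous one under a non-degeneracy condition [4].

We find different behavior here, in both versions of the model.

* **With smoothing.** If $\epsilon>0$, $N^2\epsilon\to0$ and $\alpha\to0$, then $\int_{\mathcal I}|\sigma|\to2\mathcal E_\sigma$ for every bounded $\sigma$. For a two-valued image whose edge is the optimal contour, this means $2\beta/(c_1-c_2)^2$ inactive pixels per pixel of contour length. It holds however small $\epsilon$ is.
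* **Without smoothing.** If $\alpha=\epsilon=0$ and the image is monotone with one rising edge and sufficient margins, two sweeps solve (1) exactly. When the optimal contour has a unique right endpoint, $\mathcal I$ has a limit shape. Its area is positive unless the edge is horizontal.

Several ingredients have known sources. The forward sweep is the upwind scheme of Rouy and Tourin [15] with an area term, and we analyze it as a controlled Markov chain [12]. The backward sweep is its adjoint; derivatives of such schemes also appear in [1]. The link between planar cuts and distance functions goes back to Hassin [10] and Strang [17]. Proposition 1 is a discrete relative of the balance between lifted volume and perimeter in capillarity [9].

Section 2 contains the results that hold on a fixed grid. Section 3 passes to the limit. Section 4 computes the limit shape for two-valued images.

## 2 Main Results

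### 2.1 The Smoothed Problem

In this subsection $\epsilon>0$. We allow any convex differentiable function $G$ in place of the first and last terms of (1), so that deblurring is included. For a minimizer $u$, let

$$r=G'(u),\qquad p=\frac{\nabla u}{|\nabla u|_\epsilon},\qquad \mathcal E(u)=\beta\langle p,\nabla u\rangle+\sum\big[r^+u+r^-(1-u)\big].$$

**Proposition 1** *We have $\beta\operatorname{div}p=r$ on $\mathcal I$. Where $u=0$ we have $0\le\beta\operatorname{div}p\le r$, and where $u=1$ we have $r\le\beta\operatorname{div}p\le0$. Moreover,*

$$\sum_{\mathcal I}|r|+\beta\sum_{\mathcal I^c}|\operatorname{div}p|=2\mathcal E(u). \tag{4}$$

**Proof:** By optimality, $r-\beta\operatorname{div}p$ vanishes on $\mathcal I$, is non-negative where $u=0$, and is non-positive where $u=1$. Each component of $p$ has the sign of the corresponding difference of $u$. Hence $\operatorname{div}p\ge0$ where $u=0$ and $\operatorname{div}p\le0$ where $u=1$. This gives the pointwise statements.

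Let $d=\beta\operatorname{div}p$. These statements imply $d^+u+d^-(1-u)=r^+u+r^-(1-u)$ at every pixel. Since $\beta\langle p,\nabla u\rangle=-\langle d,u\rangle$, we obtain $\mathcal E(u)=\sum d^-$. Finally, $\sum d=0$, so $\sum|d|=2\sum d^-$. $\square$

We will show in Section 3.1 that the second sum in (4) is negligible.

### 2.2 The Two-Sweep Algorithm

We now take $\alpha=\epsilon=0$ and write $t=s/\beta$. We assume the following.

**(D)** The array $t$ is non-increasing in $i$ and non-decreasing in $j$. There are rows $j_-<j_+$ such that, for every $i$,

$$t_{ij_-}<0<t_{ij_+},\qquad \sum_{j\le j_-}t_{ij}<-1,\qquad \sum_{j\ge j_+}t_{ij}>1.$$

The algorithm uses $O(N^2)$ arithmetic operations and square roots.

1. Set $A_{0j}=0$ and $B_{i0}=1$.
2. For $1\le i,j\le N$ in increasing order, solve
$$A_{ij}-B_{ij}=W_{ij}:=A_{i-1,j}-B_{i,j-1}+t_{ij},\qquad (A_{ij}^+)^2+(B_{ij}^+)^2=1. \tag{5}$$
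Put $a=A^+$ and $b=B^+$.
3. Set $u_{iN}=0$. Set $u_{Nj}=1$ if $A_{Nj}<0$, and $u_{Nj}=0$ otherwise.
4. For $1\le i,j\le N-1$ in decreasing order, set
$$u_{ij}=\frac{b_{ij}u_{i+1,j}+a_{ij}u_{i,j+1}}{a_{ij}+b_{ij}}. \tag{6}$$

The solution of (5) is

$$(A,B)=\begin{cases}(W+1,\,1)&\text{if }W\le-1,\\ \tfrac12\big(\sqrt{2-W^2}+W,\ \sqrt{2-W^2}-W\big)&\text{if }|W|\le1,\\ (1,\,1-W)&\text{if }W\ge1.\end{cases}$$

Thus $A$ is a non-decreasing function of $W$, $B$ is a non-increasing one, and $A,B\le1$.

**Proposition 2** *Assume (D).*

*(a) $A_{ij}$ is non-decreasing in $j$, and $B_{ij}$ is non-increasing in $j$.*

*(b) $A_{ij}$ has the sign of $A_{i-1,j}+t_{ij}$, and equals this number when it is non-positive.*

*(c) If $A_{ij}<0$, then $t_{ij}<0$ and, for $i<N$, $A_{i+1,j}<A_{ij}$.*

*In particular, $A<0$ in the rows $j\le j_-$ and $A>0$ in the rows $j\ge j_+$.*

**Proof:** We have

$$W_{i,j+1}-W_{ij}=(A_{i-1,j+1}-A_{i-1,j})+(B_{i,j-1}-B_{ij})+(t_{i,j+1}-t_{ij}).$$

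Since $B_{i0}=1\ge B_{i1}$, induction on $i$ and $j$ proves (a).

If $A_{i-1,j}+t_{ij}>0$, then $W_{ij}>-1$ and $A_{ij}>0$. Otherwise, $A_{i-1,k}+t_{ik}\le0$ for all $k\le j$. Induction on $k$ then gives $B_{ik}=1$ and $A_{ik}=A_{i-1,k}+t_{ik}$. This proves (b).

If $A_{ij}<0$, then $t_{ij}<0$ or $A_{i-1,j}<0$. In the second case, induction on $i$ gives $t_{ij}\le t_{i-1,j}<0$. The remaining claims follow from (b). $\square$

### 2.3 Optimality and the Active Sets

**Proposition 3** *Assume (D) and $\alpha=\epsilon=0$. The algorithm returns a minimizer of (1). Every minimizer satisfies (6), as well as*

$$u_{i,j+1}\le u_{ij}\le u_{i+1,j}\qquad(i,j<N). \tag{7}$$

*Every minimizer also has $u_{iN}=0$, with $u_{Nj}=1$ if $A_{Nj}<0$ and $u_{Nj}=0$ if $A_{Nj}>0$. Hence the minimizer is unique if no $A_{Nj}$ vanishes.*

**Proof:** Let $u$ be the output. We first prove (7) by backward induction. The induction hypothesis and the boundary values give $u_{i+1,j}\ge u_{i+1,j+1}\ge u_{i,j+1}$, and (6) places $u_{ij}$ between the outer two values. It follows that

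$$(\nabla u)_{ij}=\frac{u_{i+1,j}-u_{i,j+1}}{a_{ij}+b_{ij}}\,(a_{ij},-b_{ij})$$

is a non-negative multiple of the unit vector $(a_{ij},-b_{ij})$.

If $A_{ij}<0$, then $A<0$ along the rest of the row, so $u_{ij}=u_{Nj}=1$. If $B_{ij}\le0$ and $i<N$, then $b=0$ along the rest of the column, so $u_{ij}=u_{iN}=0$. Also, $u=1$ in the rows $j\le j_-$ and $u=0$ in the rows $j\ge j_+$.

For $1\le i<N$, let $T_i^-=\sum_{k\le j_-}t_{ik}$ and $T_i^+=\sum_{k\ge j_+}t_{ik}$, and define

$$p_{ij}=\begin{cases}\big(0,\,-\sum_{k\le j}t_{ik}/T_i^-\big)&\text{if }j\le j_-,\\ (a_{ij},-b_{ij})&\text{if }j_-<j<j_+,\\ \big(0,\,-b_{i,j_+-1}\sum_{k>j}t_{ik}/T_i^+\big)&\text{if }j\ge j_+.\end{cases}$$

In row $j_-$, this equals $(0,-1)=(a,-b)$. Therefore $|p|\le1$ and $p\cdot\nabla u=|\nabla u|$ everywhere.

Let $\lambda=t-\operatorname{div}p$, and first take $i<N$. In the bottom rows, $\lambda=t(1+1/T_i^-)<0$. In the top rows, $\lambda=t(1-b_{i,j_+-1}/T_i^+)>0$. In the middle rows, (5) gives

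$$\lambda_{ij}=(B^-_{ij}-B^-_{i,j-1})-(A^-_{ij}-A^-_{i-1,j}).$$

Both brackets are non-negative by Proposition 2. The first vanishes unless $B_{ij}<0$, and the second vanishes unless $A_{ij}<0$. In the last column, $\lambda_{Nj}=t_{Nj}+p^x_{N-1,j}$, which has the sign of $A_{Nj}$ by Proposition 2.

Thus $u=0$ where $\lambda>0$ and $u=1$ where $\lambda<0$. For any feasible $w$,

$$F(w)/\beta\ \ge\ \langle t,w\rangle+\langle p,\nabla w\rangle=\langle\lambda,w\rangle\ \ge\ -\sum\lambda^-,$$

and $u$ attains equality. Any other minimizer must attain equality too. The second inequality then fixes its values in the top and bottom rows, and in the last column wherever $A_{Nj}\ne0$. The first makes its gradient a non-negative multiple of $(a,-b)$ in the middle rows. This gives (6) and (7). $\square$

**Proposition 4** *Under the same assumptions, every minimizer has the following properties for $i,j<N$.*

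*(a) $u_{ij}=1$ if $A_{ij}<0$.*

*(b) $u_{ij}=0$ if $A_{Nj}>0$, or if $B_{kl}\le0$ for some $i\le k<N$ and $l\le j$.*

*(c) $0<u_{ij}<1$ if $A_{ij}>0$, $A_{Nj}<0$, and $B_{kj}>0$ for all $i\le k<N$.*

**Proof:** Parts (a) and (b) follow from (6) and (7), as in the previous proof. In case (c), iterating (6) along the row and the column gives

$$u_{ij}\ge\prod_{k=i}^{N-1}\frac{b_{kj}}{a_{kj}+b_{kj}}>0,\qquad 1-u_{ij}\ge\prod_{l=j}^{N-1}\frac{a_{il}}{a_{il}+b_{il}}>0.\qquad\square$$

By (6), $u$ is a hitting probability for a random walk that steps right or up. A pixel is inactive as soon as the walk can reach both boundary values, however unlikely one of them may be.

## 3 Convergence Analysis

### 3.1 A Sum Rule for the Smoothed Problem

Let $\Delta=\operatorname{div}\nabla$ be the five-point Laplacian. We use the following standard estimate. There is an absolute constant $C_0$ such that, if $v\ge0$ on the lattice square $z+[-\ell,\ell]^2$ and $|\Delta v|\le2$ in its interior, then

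$$|v_{z'}-v_z|\le C_0\,(v_z/\ell+\ell)\qquad\text{for each neighbor }z'\text{ of }z. \tag{8}$$

To obtain it, apply the Harnack and difference estimates [13, Section 6.3] to the harmonic function with the same boundary values. Then apply Brandt's gradient estimate [3] to the remainder, which is $O(\ell^2)$.

**Lemma 1** *In the setting of Section 2.1, let $\beta=N$ and $0<\epsilon=\epsilon_N\le1$. Suppose that $|r|\le\Lambda$ for a fixed $\Lambda>0$, and that $\sum|\nabla r|=o(N^2)$. Then $\beta\sum_{\mathcal I^c}|\operatorname{div}p|=o(N^2)$.*

**Proof:** By the symmetry $u\mapsto1-u$, it suffices to treat the pixels where $u=0$. Put

$$\tau=\frac\Lambda N,\qquad v=\frac{u}{\tau\sqrt\epsilon},\qquad P=\frac p\tau=\frac{\nabla v}{\sqrt{1+\tau^2|\nabla v|^2}}.$$

Then $|\operatorname{div}P|\le1$ by Proposition 1, and

$$(\operatorname{div}P)_z=\sum_{z'\sim z}\omega_{zz'}(v_{z'}-v_z)$$

with symmetric weights in $[0,1]$. We must show that $\sum_{v=0}\operatorname{div}P=o(N^2)$.

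Fix $M\ge1$ and $0<\eta\le1$. Then fix integers $\rho$ and $K$ with $\rho^2>8M/\eta$ and $K>\rho$. Call a pixel *low* if $v\le M$ there.

*Step 1: the equation is almost linear above and to the right of a low pixel.* If $v_z\le T$, each term of the sum for $(\operatorname{div}P)_z$ is at least $-T$. Hence each has modulus at most $3T+1$. Since $\nabla v=P/\sqrt{1-\tau^2|P|^2}$, for large $N$ the right and upper neighbors of $z$ satisfy $v\le10(T+1)$.

Iterating, we find that $v$ and $\nabla v$ are bounded in terms of $M$ and $K$ on $z+[0,2K]^2$, whenever $z$ is low and this square is inside the grid. Therefore $\Delta v-\operatorname{div}P=O(\tau^2)$ on $z+[1,2K]^2$.

*Step 2: most low pixels have such a square around them.* Call a low pixel $z$ *regular* if it is more than $3K$ from the border and $z-(k,k)$ is low for some $\rho<k\le K$. Among $K$ consecutive pixels of a diagonal, at most $\rho+1$ low pixels fail the second condition. So at most $(\rho+1)N^2/K+O(N)$ low pixels are irregular.

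For regular $z$, Step 1 applies on $Q_z=z+[-\rho,\rho]^2$. Taking $\ell=\lceil\sqrt{1+v_z}\,\rceil\le\rho$ in (8) gives

$$|v_{z'}-v_z|\le3C_0\sqrt{1+v_z}\qquad(z'\sim z). \tag{9}$$

*Step 3: the divergence is almost non-negative at most regular pixels.* Suppose that $z$ is regular and $r\le-\eta\Lambda$ on $Q_z$. No pixel of $Q_z$ has $u=0$, by Proposition 1. None has $u=1$, because $v$ is bounded there and $\tau\to0$. Hence $\Delta v\le-\eta/2$ on $Q_z$ for large $N$.

The minimum principle for $v+\eta|\cdot-z|^2/8$ now gives $v_z\ge\eta\rho^2/8>M$, a contradiction. So $r>-\eta\Lambda$ somewhere in $Q_z$. Since $\sum|\nabla r|=o(N^2)$, all but $o(N^2)$ regular pixels satisfy $r_z>-2\eta\Lambda$. At those pixels, $(\operatorname{div}P)_z\ge-2\eta$.

*Step 4: a logarithmic cutoff.* Let $\chi(v)=\big(1-\log(1+v)/\log(1+M)\big)^+$. Summation by parts gives

$$\sum_z\chi(v_z)(\operatorname{div}P)_z=\sum_{\text{edges }zz'}\omega_{zz'}|v_{z'}-v_z|\,|\chi(v_{z'})-\chi(v_z)|.$$

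An edge contributes only if its endpoint with smaller $v$ is low. If that endpoint is regular, (9) bounds the contribution by $9C_0^2/\log(1+M)$. Otherwise, Step 1 bounds it by $3M+1$. Using Step 3 on the left side, we obtain

$$\limsup_{N\to\infty}\frac1{N^2}\sum_{v=0}\operatorname{div}P\le\frac{18C_0^2}{\log(1+M)}+2\eta+\frac{(12M+5)(\rho+1)}{K}.$$

Let $K\to\infty$, then $\eta\to0$, and then $M\to\infty$. $\square$

**Theorem 1** *Under the assumptions of Lemma 1,*

$$\sum_{\mathcal I}|r|=2\mathcal E(u)+o(N^2).$$

*In particular, consider (1)–(2) with any bounded $\sigma$. If $\alpha\to0$, $\epsilon>0$ and $N^2\epsilon\to0$, then*

$$\lim_{N\to\infty}\int_{\mathcal I}|\sigma|=2\mathcal E_\sigma. \tag{10}$$

**Proof:** The first claim follows from (4) and Lemma 1. For (1)–(2), $r=s+\alpha(u-\frac12)$ is bounded and tends to $\sigma$ in $L^1$. Continuity of translations in $L^1$ gives $\sum|\nabla r|=o(N^2)$.

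Both $p\cdot\nabla u$ and $|\nabla u|_\epsilon$ are within $\sqrt\epsilon$ of $|\nabla u|$. Therefore $h^2\mathcal E(u)$ is within $O(\alpha+N\sqrt\epsilon)$ of

$$\min_{0\le w\le1}\ h\sum|\nabla w|+h^2\sum(sw+s^-).$$

This minimum tends to $\mathcal E_\sigma$ by the usual $\Gamma$-convergence argument [6]. The lower bound follows by testing with smooth compactly supported fields, and the upper bound by sampling smooth approximations of a minimizer. $\square$

If $\sigma$ takes both signs on sets of positive measure, then $\mathcal E_\sigma>0$, so a positive fraction of the pixels is inactive. If $|\sigma|=1/R$ and the set $\{\sigma<0\}$ is an optimal segmentation with contour length $L$, then $\#\mathcal I=(2RL+o(1))N^2$.

The first part of the theorem also covers deblurring with a fixed smooth kernel and bounded data, since $r$ is then bounded with differences of order $h$.

### 3.2 The Limit Shape for the Unsmoothed Problem

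Let $\alpha=\epsilon=0$. We assume that the image has one rising edge, in the following sense.

**(R)** The bounded function $\sigma$ is non-increasing in $x$ and non-decreasing in $y$. It is negative below, and positive above, the graph of a continuous non-decreasing function $g:[0,1]\to(0,1)$. Moreover,

$$\int_0^{g(0)}\sigma(0,y)\,dy<-1,\qquad\int_{g(1)}^1\sigma(1,y)\,dy>1.$$

Then (D) holds for large $N$, with $j_-=\lfloor Ng(0)\rfloor$ and $j_+=\lceil Ng(1)\rceil+1$. Blurred edges are allowed.

Let $\Lambda=\sup|\sigma|$ and $S(x,y)=\int_0^y\sigma(x,\zeta)\,d\zeta$. Call a curve *rising* if both of its coordinates $(\xi,\zeta)$ are non-decreasing. Define

$$V(x,y)=\min_\gamma\Big\{\operatorname{Length}(\gamma)+\int_\gamma S\,d\xi\Big\}, \tag{11}$$

over rising curves in the square that join its left side to $(x,y)$. The minimum exists by compactness and lower semicontinuity. It is the least segmentation energy of the image cropped at $x$, among rising contours that end at height $y$.

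Appending a vertical segment to a curve gives $\partial_yV\le1$. Translating it vertically, and projecting it back into the square, gives $|\partial_yV|\le\Lambda x$. Appending a horizontal segment, or projecting onto $\{\xi\le x\}$, shows that $V$ is Lipschitz in $x$.

For $0<x\le1$, let

* $y_0(x)$ be the largest minimizer of $y\mapsto V(x,y)$;
* $y_1(x)$ be the smallest minimizer of $y\mapsto V(x,y)-y$.

The next three lemmas show that $A$ converges to $\partial_yV$, that the thresholds in Proposition 4 are actually crossed beyond $y_0$ and $y_1$, and that there is room between these two curves.

**Lemma 2** *Assume (R). Each $V(x,\cdot)$ is convex. If $(ih,jh)\to(x,y)$ as $N\to\infty$, with $0<y<1$, then every limit point of $A_{ij}$ belongs to the subdifferential $\partial_yV(x,y)$.*

**Proof:** Let $\psi_{ij}=i+\sum_{k\le j}A_{ik}$ and $T_{ij}=\sum_{k\le j}t_{ik}$. Summing (5) gives

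$$\psi_{ij}-\psi_{i,j-1}=A_{ij},\qquad \psi_{ij}-\psi_{i-1,j}=B_{ij}+T_{ij}.$$

Note that $hT_{ij}=\int_{(i-1)h}^{ih}S(\xi,jh)\,d\xi$. The Cauchy-Schwarz inequality, with equality at $\vartheta=b/(a+b)$, turns the second equation of (5) into

$$\psi_{ij}=\min_{0\le\vartheta\le1}\Big\{\sqrt{\vartheta^2+(1-\vartheta)^2}+\vartheta(\psi_{i-1,j}+T_{ij})+(1-\vartheta)\psi_{i,j-1}\Big\}. \tag{12}$$

Set $\psi_{ij}=i$ and $T_{ij}=0$ when $i\le0$ or $j\le0$, and set $S=0$ outside the first quadrant. Then (12) holds at these sites too.

For a rising curve $\gamma$ from a point $(\xi_0,-\xi_0)$ to $(x,y)$, let

$$J(\gamma)=\xi_0+\operatorname{Length}(\gamma)+\int_\gamma S\,d\xi.$$

The minimum of $J$ is $V(x,y)$. Indeed, outside the quadrant the cost is never less than the horizontal displacement, and horizontal lines attain this bound.

Start a walk $X_k$ at $(i,j)$. At step $k$, move left with probability $\vartheta_k$ and down otherwise, and stop after $i+j$ steps. By (12), $h\psi_{ij}$ is the minimum over adapted controls of the expectation of

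$$hX^1_{i+j}+h\sum_k\sqrt{\vartheta_k^2+(1-\vartheta_k)^2}+\int_{hX}S\,d\xi. \tag{13}$$

Here and below, paths are traversed in the rising direction.

Let $Z_k=(i,j)-\sum_{l<k}(\vartheta_l,1-\vartheta_l)$. The middle term of (13) is the length of the polygon $hZ$. The points $X_k$ and $Z_k$ lie on the same antidiagonal, so the area between $hX$ and $hZ$ is $O(h\max_k|X_k-Z_k|)$. The two integrals of $S\,d\xi$ differ by at most $\Lambda$ times this area.

Now $X-Z$ is a martingale with bounded increments. By Doob's inequality, (13) differs from $J(hZ)$ by $O(\sqrt h)$ in expectation, uniformly in the control. The optimal control therefore gives $h\psi_{ij}\ge V(ih,jh)-C\sqrt h$.

Conversely, take an optimal curve for $J$ and inscribe a polygon with vertices on the lines $\xi+\zeta\in h\mathbb Z$. This polygon is $hZ$ for a deterministic control, and its cost exceeds $V(ih,jh)$ by at most $O(h)$. Hence

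$$|h\psi_{ij}-V(ih,jh)|\le C\sqrt h.$$

By Proposition 2(a), $\psi$ is convex in $j$, so $V$ is convex in $y$. Finally, $A_{ij}$ lies between the backward and forward difference quotients of $\psi$ over $\lfloor\delta N\rfloor$ rows. Let $N\to\infty$ and then $\delta\to0$. $\square$

**Lemma 3** *Assume (R). Let $0<x<1$ and $\delta>0$, and let $I$ be a non-empty open interval. If $I\subset(0,y_0(x))$, then for all large $N$ some pixel in $(x-\delta,x+\delta)\times I$ has $A<0$. If $I\subset(y_1(x),1)$, then for all large $N$ some pixel there has $B<0$.*

**Proof:** In the first case, Lemma 2 gives the claim unless $V(x,\cdot)$ has slope $\kappa=0$ throughout $I$. In the second case, it has slope $\kappa=1$ throughout $I$. Suppose that the claim fails along a subsequence.

Choose a closed interval $I'\subset I$ of positive length that avoids $g(x)$. By (R), $\sigma$ has constant sign and $|\sigma|\ge c>0$ near $\{x\}\times I'$. Choose $0<\eta<1$ with $\sqrt{2\eta}<c|I'|/2$.

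By Lemma 2, after decreasing $\delta$, we have $|A-\kappa|\le\eta$ on and next to $[x-\delta,x+\delta]\times I'$ for large $N$. Since the claim fails, $A,B\ge0$ there. Thus $B=\sqrt{1-A^2}$ oscillates by at most $\sqrt{2\eta}$.

Sum (5) over either of the blocks $[x-\delta,x]\times I'$ and $[x,x+\delta]\times I'$:

$$\sum t=\sum_{\text{rows}}(A_{\rm right}-A_{\rm left})+\sum_{\text{columns}}(B_{\rm bottom}-B_{\rm top}).$$

The left side has modulus at least $(c\delta|I'|-o(1))N$. The last sum has modulus at most $(\delta\sqrt{2\eta}+o(1))N$. Hence the mean of $A$ over the rows changes by at least $c\delta/2-o(1)$ across each block, in the same direction for both.

On the column between the blocks, this mean tends to $\kappa$. So $A$ takes values strictly on both sides of $\kappa$. This contradicts $0\le A\le1$. $\square$

**Lemma 4** *Assume (R). Then $y_0$ is non-decreasing on $(0,1)$, and $y_0\le g$ there. If $g$ is not constant, then $y_0(1)>g(0)$ and $\inf y_1>g(0)$.*

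**Proof:** Let $x'<x<1$ and $0<y<y_0(x')$. Lemma 3 gives a pixel with $A<0$ above and to the left of $(x,y)$. By Proposition 2, $A<0$ at $(x,y)$ as well, so Lemma 2 gives $y_0(x)\ge y$. If $y_0(x)>g(x)$, Lemma 3 would give a pixel with $A<0$ and $t>0$, contrary to Proposition 2(c).

Let $c=g(0)$. Each $S(\xi,\cdot)$ is decreasing on $[0,c]$. So for $y\le c$, the horizontal line is optimal in (11), and $V(x,y)$ is decreasing in $y$.

Suppose that $g(x_1)>c$ for some $x_1<1$. Tilt the part of the line $y=c$ over $[x_1,1]$ so that it rises by a small amount $\delta$. The length grows by $O(\delta^2)$, while the integral falls by at least a fixed positive multiple of $\delta$. Hence $y_0(1)>c$.

Next, put $\ell=1/(2\Lambda)$ and $\delta=\ell/2$. Note that $c+\delta<1$ by (R). We claim that

$$V(x,c+\delta)-V(x,c)\le\delta/2\qquad\text{for all }x.$$

For $x\le\ell$, this follows from $|\partial_yV|\le\Lambda x$. For $x>\ell$, tilt the last piece of length $\ell$, at a cost of at most $\delta^2/(2\ell)+\Lambda\delta\ell/2=\delta/2$.

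The slope of $V(x,\cdot)$ is at least $-\Lambda$ everywhere, and equals 1 beyond $y_1(x)\ge c$. The claim therefore forces $y_1(x)\ge c+\delta/(2+2\Lambda)$. $\square$

**Theorem 2** *Consider (1)–(2) with $\alpha=\epsilon=0$. Assume (R), and assume that $V(1,\cdot)$ has a unique minimizer $y^*$. Define*

$$Y(x)=\min\Big\{y^*,\ \inf_{x\le\xi\le1}y_1(\xi)\Big\},\qquad \mathcal H=\{(x,y):y_0(x)<y<Y(x)\}.$$

*For any choice of discrete minimizers, the indicator function of $\mathcal I$ converges almost everywhere to that of $\mathcal H$. Hence $\#\mathcal I/N^2\to|\mathcal H|$. The area $|\mathcal H|$ is positive if and only if $g$ is not constant.*

**Proof:** Both $y_0$ and $Y$ are monotone. We may therefore take an interior point $(x,y)$ that lies on neither graph and such that both functions are continuous at $x$. Let $(i,j)$ be its pixel, and let $N$ be large.

If $y<y_0(x)$, then $y<y_0(x')$ for some $x'<x$. As in Lemma 4, $A_{ij}<0$, so $u_{ij}=1$.

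If $y>Y(x)$, then $y>Y(x')$ for some $x'>x$. When $y>y^*$, Lemma 2 gives $A_{Nj}>0$. Otherwise, $y>y_1(\xi)$ for some $\xi>x$, and $\xi<1$ because $y_1(1)\ge y^*$. Lemma 3 then gives a pixel with $B<0$ below and to the right of $(i,j)$. In both cases, $u_{ij}=0$ by Proposition 4(b).

If $(x,y)\in\mathcal H$, Lemma 2 gives $A_{ij}>0$ and, since $y^*$ is unique, $A_{Nj}<0$. Suppose that $B_{kj}\le0$ for some $k\ge i$ along a subsequence. Then $A_{kj}=1$. Passing to a limit gives $1\in\partial_yV(\xi,y)$ for some $\xi\ge x$, contrary to $y<y_1(\xi)$. So Proposition 4(c) applies, and $(i,j)\in\mathcal I$.

If $g$ is constant, the horizontal edge is optimal, $y_0=y^*=g$, and $\mathcal H$ is empty. Otherwise, Lemma 4 gives $\inf Y>g(0)$, while $y_0(x)\le g(x)\to g(0)$ as $x\to0$. Thus $\mathcal H$ contains a rectangle. $\square$

## 4 Two-Valued Images

We now compute $\mathcal H$ for a sharp edge. Let $\sigma=\operatorname{sign}(y-g(x))/R$. In the original variables, $RN=\beta/(c_1-c_2)^2$. We assume the following.

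**(S)** The function $g\in C^2[0,1]$ is non-decreasing, with $g'(0)=g'(1)=0$ and $R<g(0)\le g(1)<1-R$. The curvature of its graph is less than $1/R$ in modulus.

With $\theta=\arctan g'(z)$ for $0\le z\le1$, define the curves

$$\Gamma_0:\ (z,g(z))+R(\sin\theta,\,1-\cos\theta),\qquad \Gamma_1:\ (z,g(z))+R(1-\sin\theta,\,\cos\theta).$$

The curve $\Gamma_0$ is the lower parallel curve of the edge at distance $R$, moved up by $R$. The curve $\Gamma_1$ is the upper parallel curve, moved right by $R$.

**Theorem 3** *Consider (1)–(2) with $\alpha=\epsilon=0$, and assume (S).*

*(a) Theorem 2 applies. The set $\mathcal H$ is the part of the square above $\Gamma_0$, below the line $y=g(1)$, and below $\Gamma_1$ continued horizontally to the left.*

*(b) For every $x_0>0$ and $\delta>0$, there is a $c>0$ such that, for large $N$, every minimizer satisfies*

$$\big|u_{ij}-\mathbf 1_{\{jh<g(ih)\}}\big|\le e^{-cN}\qquad\text{whenever }ih\ge x_0\text{ and }|jh-g(ih)|\ge2\delta.$$

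**Proof:** (a) Condition (R) is immediate. Let $q=\sin\theta$. Its derivative is the curvature, so $|q'|<1/R$.

Fix $0<x\le1$ and $0\le\kappa\le\min\{1,x/R\}$. For $0\le\xi\le x$, let $q_\kappa(\xi)$ be the projection of $q(\xi)$ onto the interval

$$\big[\kappa-(x-\xi)/R,\ \kappa+(x-\xi)/R\big].$$

Then $q_\kappa(0)=0$ and $q_\kappa(x)=\kappa$. The function $q_\kappa$ equals $q$ on an initial interval $[0,z]$. After $z$, either $q_\kappa>q$ and $q_\kappa'=1/R$, or $q_\kappa<q$ and $q_\kappa'=-1/R$. Also, $z>0$ if $\kappa<x/R$.

Let $g_\kappa(\xi)=g(0)+\int_0^\xi q_\kappa/\sqrt{1-q_\kappa^2}$. Its graph follows the edge up to $z$, and then follows a tangent circle of radius $R$, above or below the edge respectively. It is rising and stays in the square.

Since $S(\xi,\zeta)=(|\zeta-g(\xi)|-g(\xi))/R$, the function $\zeta\mapsto S(\xi,\zeta)-q_\kappa'(\xi)\zeta$ is minimal at $\zeta=g_\kappa(\xi)$. This minimizer is unique for $\xi<z$.

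Along any rising curve $\gamma$ ending at $(x,y)$, the length element is at least $\sqrt{1-q_\kappa^2}\,d\xi+q_\kappa\,d\zeta$. Integration by parts gives

$$\operatorname{Length}(\gamma)+\int_\gamma S\,d\xi-\kappa y\ \ge\ \int_0^x\Big[\sqrt{1-q_\kappa^2}+S(\xi,g_\kappa)-q_\kappa'g_\kappa\Big]d\xi,$$

with equality for the graph of $g_\kappa$.

Any curve attaining equality is a vertical translate of this graph, possibly followed by a vertical segment if $\kappa=1$. The translation is zero if $z>0$. If $z=0$, it is non-negative, since $q_\kappa'=1/R$ forces $\zeta\ge g(\xi)$. Hence $g_\kappa(x)$ is the smallest minimizer of $V(x,y)-\kappa y$, and it is the only one if $\kappa<\min\{1,x/R\}$.

For $\kappa=0$, the circle ends with a horizontal tangent, so the graph of $y_0$ is $\Gamma_0$. In particular, $y^*=g(1)$ is unique. For $\kappa=1$ and $x\ge R$, the circle ends with a vertical tangent, so $(x,y_1(x))\in\Gamma_1$. Both coordinates of $\Gamma_1$ are non-decreasing in $z$, because $Rq'<1$. For $x<R$, we have $\partial_yV\le x/R<1$, so $y_1(x)=1$. This proves (a).

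(b) We may assume $\delta<R$. Taking $\kappa=q(x)<\min\{1,x/R\}$ shows that $g(x)$ is the unique minimizer of $V(x,y)-q(x)y$. Let $d_{ij}=jh-g(ih)$. By Lemma 2, compactness and Proposition 2(a), there is an $\eta>0$ such that, for large $N$ and $ih\ge x_0$,

$$A_{ij}\ge q(ih)+\eta\ \text{ if }d_{ij}\ge\delta,\qquad A_{ij}\le q(ih)-\eta\ \text{ if }d_{ij}\le-\delta.$$

One step of the walk in (6) changes $d$ by $O(h)$, with mean

$$h\,\frac{a-bg'}{a+b}+O(h^2).$$

Where $d\ge\delta$, this mean is at least $c'h$ for some $c'>0$. So for a small fixed $\mu>0$, the function $w=e^{-\mu N(d-\delta)}$ is a supersolution of (6) there.

We have $u\le w$ where $d<\delta$, since $w>1$ there. We also have $u\le w$ at the remaining pixels of the top row and last column, since $u=0$ there. Backward induction gives $u\le w$ for all $ih\ge x_0$.

Where $d\le-\delta$, either $A<0$ and $u=1$, or the mean change of $d$ is at most $-c'h$, after decreasing $c'$. The same argument gives $1-u\le e^{\mu N(d+\delta)}$. Take $c=\mu\delta$. $\square$

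Consider a long straight part of the edge with angle $0<\theta<\pi/2$, away from the cutoff at $y=g(1)$. The inactive band extends $R(1-\cos\theta)$ below the edge and $R(1-\sin\theta)$ above it. Its width is therefore

$$(2-\sin\theta-\cos\theta)\,\frac{\beta}{(c_1-c_2)^2}\quad\text{pixels}.$$

For the smoothed problem, Theorem 1 gives the factor 2 per unit length in place of $2-\sin\theta-\cos\theta$. Removing the smoothing lowers this factor, but not below $2-\sqrt2$.

## 5 Conclusion

In the settings studied here, the inactive set is much larger than the visibly gray part of the solution. With smoothing, its size obeys the sum rule (10) for every bounded data term. Without regularization, for monotone rising edges, two sweeps compute a solution exactly, and the inactive set has the limit shape of Theorem 2. Apart from horizontal edges in the unsmoothed model, an exact active-set reduction in these settings saves at most a constant factor in the number of unknowns as the grid is refined.

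Our analysis of the unsmoothed problem relies on monotonicity. It does not cover closed contours, falling edges or $\alpha>0$, and we do not know the limit shape in those cases. It would also be natural to study how the size of $\mathcal I$ affects iteration counts, whose dependence on the mesh is examined for other active-set problems in [14].
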